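# Sampling Across Clusters: Simulated Annealing on Sparse k-CNF Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Erenrich and Selman showed that simulated annealing (SA) at zero temperature becomes uniform, in the limit, on one cluster of satisfying assignments. We prove near-uniform sampling from *all* satisfying assignments, with a time bound, for every $k$-CNF formula in which each clause shares variables with at most $D$ others and $4e(D+1)^2\le 2^k$. Up to a constant factor in $D$, this is the whole range of degrees in which efficient sampling is possible, unless NP = RP. For fixed $k$, $D$ and error, SA with single flips needs at most $n^{O(\log n)}$ steps on $n$ variables. For each $k\ge19$, there are formulas in this range on which it needs $n^{\Omega(\log n)}$ steps under every preset schedule of non-increasing temperatures. A second Metropolis move, proposed by a random walk on the clauses, makes the number of steps polynomial for each fixed $k$.

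## Introduction

We study how well local search can draw a random satisfying assignment, or solution, of a propositional formula. The simplest candidate is simulated annealing (Kirkpatrick et al. 1983), which flips one variable at a time while the penalty for violated clauses grows.

Wei, Erenrich and Selman (2004) proved three facts about this problem. SA at a fixed temperature can need exponential time on a 2-CNF formula. A pure random walk can be exponentially biased. Finally, their Theorem 3 says that SA at zero temperature is uniform in the limit on a *cluster*, a maximal set of solutions connected by single flips. This last theorem supports their hybrid sampler, but it gives no running time and does not control the probabilities of different clusters. They raised both issues.

Much has since been learned about *sparse* formulas, by which we mean $k$-CNF formulas in which each clause shares variables with at most $D\ge1$ others and
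$$4e(D+1)^2\le 2^k .$$
Following a line of work that includes Moitra (2019), Liu et al. (2026) gave a recursive exact sampler for all sparse formulas; see also (Achlioptas 2026; Jain et al. 2026). Unless NP = RP, no polynomial-time near-uniform sampler handles all formulas with $D\le 2e\,2^{k/2}$ for even $k$ (Bezáková et al. 2019; Liu et al. 2026, Appendix A).

These samplers are quite different from SA. Markov chains for worst-case formulas have avoided the gaps between clusters by working on a projection of the solution space, at much smaller degrees (Feng et al. 2021). Chains on full assignments are known to work for monotone formulas of bounded degree (Hermon et al. 2019), and for random formulas with large $k$ below the reconstruction threshold (Galanis et al. 2026; Wang et al. 2026). We know of no earlier subexponential guarantee for SA on all sparse formulas.

We show that slowly cooled SA samples nearly uniformly from the entire solution set of every sparse formula. For fixed $k$ and $D$ it takes $n^{O(\log n)}$ steps. For $k\ge19$ we give a matching lower bound for every preset cooling schedule. We then describe a hybrid strategy that needs only polynomially many steps for fixed $k$.

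Our upper bounds build on two earlier ideas. One is the 2-tree expansion of Liu et al. (2026), whose combinatorial structure goes back to Alon (1991). The other is that annealing only has to follow the *change* in the equilibrium distribution (Guo et al. 2025; He et al. 2026), which Galanis et al. (2026) and Wang et al. (2026) express through covariance inequalities. Our main step turns the expansion into such an inequality for worst-case formulas.

## Local Search Strategies

Let $F$ have $n$ variables and $m\ge1$ clauses, each on $k$ distinct variables, and put $N=n+m$. Note that $m\le n(D+1)$. The cost $E(x)$ of an assignment $x$ is the number of clauses it violates. At inverse temperature $\beta$, the Boltzmann distribution is $\pi_\beta(x)\propto e^{-\beta E(x)}$. Conditioning it on $E=0$ gives the uniform distribution on solutions. We measure error in total variation distance.

The *Metropolis test* accepts a proposed move from $x$ to $y$ with probability $\min\{1,e^{-\beta(E(y)-E(x))}\}$. A *flip move* proposes to flip a uniformly chosen variable and applies this test. SA starts from a uniformly random assignment and makes flip moves. A *cooling schedule* is a sequence $0\le\beta_1\le\beta_2\le\dots\le\infty$, chosen before the run, which gives the value of $\beta$ at each step. Fixed temperatures are a special case. The *pure random walk* instead picks a violated clause and flips a uniformly chosen variable in it.

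For a target error $0<\varepsilon\le1/2$, our upper bounds use the following schedule:
$$t\text{ steps at each of }\ \beta=\tfrac1m,\tfrac2m,\dots,\tfrac Jm,\qquad J=\lceil m\ln(2m/\varepsilon)\rceil. \tag{1}$$
Each step in (1) is idle with probability $1/2$. Deleting the idle steps leaves ordinary SA with a randomly chosen cooling schedule.

Two clauses are adjacent if they share a variable. For a set $S$ of clauses, $\Gamma(S)$ and $\Gamma^2(S)$ denote the clauses within distance 1 and 2 of $S$, including $S$ itself. With $\Delta=(D+1)^2$, we have $|\Gamma(S)|\le(D+1)|S|$ and $|\Gamma^2(S)|\le\Delta|S|$. A nonempty set of clauses is *linked* if it is connected when clauses at distance at most 2 are joined. We also fix an ordering of the clauses.

## Sampling results

Uniformity within a cluster is not enough, even on sparse formulas. Take the $k$ clauses $x_i\vee\bigvee_{j\ne i}\neg x_j$ on variables $x_1,\dots,x_k$. The all-true assignment is an isolated solution. A union of $n/k$ disjoint copies is sparse for $k\ge11$, and each of its clusters holds at most a fraction $(1-2^{-k})^{n/k}$ of the solutions.

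Table 1 places our results beside the closest earlier ones. We do not improve on the speed of the sampler of Liu et al. Our results determine what annealing itself achieves in the same range.

**Table 1:** Guarantees for fixed parameters and fixed error.

| Method | Formulas | Samples from | Steps |
|---|---|---|---|
| Zero-temperature SA (Wei et al.) | all | one cluster | no bound |
| Clause insertion with local moves (Galanis et al.; Wang et al.) | random, large $k$, below reconstruction | all solutions | polynomial |
| Recursive sampler (Liu et al.) | sparse | all solutions | near-linear, expected |
| SA (Theorem 2) | sparse | all solutions | $n^{O(\log n)}$ |
| SA, any cooling schedule (Theorem 1) | some sparse formulas, $k\ge19$ | to reach any solution | $n^{\Omega(\log n)}$ |
| Hybrid (Theorem 3) | sparse | all solutions | polynomial |

## Improving speed: Hybrid strategy

SA loses time because it must climb cost barriers one flip at a time. The following *walk move* can cross such a barrier at once.

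1. Start at a uniformly chosen clause.
2. With probability $1/2$, stop. Otherwise go to a uniformly chosen clause within distance 2 of the current one, and repeat this step.
3. Let $W$ be the set of visited clauses. Propose fresh uniform values for all variables of the clauses in $\Gamma(W)$, and apply the Metropolis test.

Our *hybrid strategy* starts from a uniformly random assignment and follows schedule (1). Each non-idle step is a flip move or a walk move with equal probability. The walk makes two visits on average, so the expected work per step is polynomial in $k$ and $D$.

Both proposals are symmetric, so the hybrid is reversible with respect to $\pi_\beta$. A walk can cover a whole connected component of the formula. Hence at zero temperature the hybrid is irreducible on the solutions of any satisfiable formula, and its limit is uniform across clusters.

The hybrid of Wei et al. differs in that its walk steps focus on violated clauses and are always accepted. We make no claim about that version.

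## Analysis

### A trap for annealing

Fix $k\ge19$. There is an $\alpha>0$ such that, for every large even $M$, some 3-regular graph on $M$ vertices has at least $\alpha|S|$ edges leaving each vertex set $S$ with $|S|\le M/2$ (Bollobás 1988). Give each vertex $v$ a block of variables $x_{v,1},\dots,x_{v,k-1}$. For each ordered pair $(u,v)$ of adjacent vertices and each $i$, include the clause
$$\neg x_{u,1}\vee\dots\vee\neg x_{u,k-1}\vee x_{v,i}.$$
Add one more clause, obtained from one of these by negating its positive literal. This *gadget* has $d=(k-1)M$ variables.

Choose the largest even $M$ with $2^d\le n^{1/8}$. Let $F_n$ consist of $\lfloor n/d\rfloor$ disjoint gadgets, leaving any remaining variables unused. A clause meets at most $9(k-1)+4\le9k$ clauses, counting itself. Since $4e(9k)^2\le2^k$, the formula $F_n$ is sparse.

**Theorem 1.** *For each $k\ge19$ there is a $c>0$ such that the following holds for all large $n$. Under every cooling schedule, SA visits a solution of $F_n$ within $n^{c\ln n}$ steps with probability at most $e^{-\sqrt n}$. The pure random walk finds a solution in at most $kn/(k-2)$ expected flips.*

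*Proof.* A violated clause has at least $k-1$ true variables. Each flip of the random walk therefore lowers the number of true variables by at least $(k-2)/k$ in expectation. This gives the second claim.

For the first claim, consider one gadget, and let $E$ denote its cost. Its all-true assignment $\mathbf 1$ has cost 1. Call a block *damaged* if it contains a false variable. Every edge from an undamaged block to a damaged one gives a violated clause. Thus the cost is positive when at most $M/2$ blocks are damaged, and it exceeds $H=\lceil\alpha M/2\rceil-1$ when exactly $M/2$ are. A flip changes the number of damaged blocks by at most one. So a path from $\mathbf 1$ to a solution must pass through a cost above $H=\Theta(\log n)$.

Condition on which gadget, if any, is selected at each step. The gadgets then evolve independently. A step at finite $\beta$ preserves the measure $e^{-\beta E}$ on a gadget, whether or not that gadget is selected.

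Put $b=(\ln n)/8$ and $\beta_0=0$. Fix a time $j\le n^{c\ln n}$, and let $i\le j$ be the last time with $\beta_i\le b$. Since $e^{-\beta E}$ is non-increasing in $\beta$, induction on time shows that the law of the gadget at time $i$ is at least $2^{-d}e^{-\beta_iE}$ pointwise. In particular, the gadget is at $\mathbf 1$ with probability at least $2^{-d}e^{-b}\ge n^{-1/4}$.

Now start at $\mathbf 1$ at time $i$, and discard a trajectory once its cost exceeds $H$. We claim that after a step at finite $\beta\ge b$, and before discarding, the mass at $x$ is at most
$$\phi_\beta(x)=e^{-b(H-1)}e^{\beta(H-E(x))}.$$
The initial point mass is bounded by $\phi_b$. The surviving mass lies in $\{E\le H\}$, where $\phi_\beta$ is non-decreasing in $\beta$. A step at $\beta$ preserves $\phi_\beta$, so the claim follows by induction.

Each such step therefore discards mass at most $2^de^{-b(H-1)}\le n^{(2-H)/8}$. Steps at $\beta=\infty$ come last and discard nothing. For small enough $c$, the total discarded by time $j$ is at most $1/2$.

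Each gadget is thus unsatisfied at time $j$ with probability at least $n^{-1/4}/2$. By independence, all are satisfied with probability $\exp(-\Omega(n^{3/4}/\log n))$. A union bound over $j$ finishes the proof. ∎

The lower bound of Wei et al. is exponential, but it uses a fixed temperature and a variable of unbounded degree. Theorem 2 will show that on sparse formulas only the constant $c$ in our exponent can be improved. The role of barrier height in annealing is classical (Hajek 1988), and Chen et al. (2023) give lower bounds for arbitrary schedules on independent set problems.

The escape estimate also applies to a single gadget with $\Theta(n)$ variables. At any low enough temperature, SA started at $\mathbf 1$ then avoids all solutions for exponential time. An upper bound must therefore avoid worst-case mixing times.

### Following the equilibrium

From now on $F$ is any sparse formula. Put
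$$q=2^{-k},\qquad \theta=\frac54,\qquad z=\frac{3}{8eq\Delta}.$$
Sparsity and $\Delta\ge4$ give
$$z\ge\tfrac32,\qquad e\Delta q\theta z<\tfrac12,\qquad (1-2q)^{-1}\le1.1,\qquad (1-2q)^{-\Delta}\le(1-2q\Delta)^{-1}\le\theta .$$
We write $\mu(f)$ for the mean of $f$ under $\mu$, and $V_C$ for the indicator that clause $C$ is violated.

Fix $0<\beta<\infty$. In the manner of Edwards and Sokal (1988), give each clause a private *switch*. A *state* consists of an assignment and a setting of the switches. Let $\nu$ be the product measure in which variables are uniform and each switch is on with probability $1-e^{-\beta}$. The *coordinates* of a clause are its variables and its switch. A clause $C$ *fails* if it is violated and its switch is on, and $B_C$ is the indicator of this event.

For $G\subseteq F$, put
$$w_G=\prod_{C\in G}(1-B_C),\qquad Z_G=\nu(w_G),\qquad \mu_G=w_G\,\nu/Z_G .$$
We write $\mathrm{Cov}_G$ for covariance under $\mu_G$. An assignment that violates $j$ clauses of $G$ has $\mu_G$-probability $2^{-n}e^{-\beta j}/Z_G$. In particular, under $\mu_F$ the assignment has law $\pi_\beta$.

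We need two standard local lemma estimates (Erdős & Lovász 1975; Haeupler et al. 2011). For every clause $C$, and every event $\mathcal A$ on the coordinates of a clause set $S$,
$$Z_{G\cup\{C\}}\ge(1-2q)Z_G,\qquad \mu_G(\mathcal A)\le(1-2q)^{-|\Gamma(S)|}\,\nu(\mathcal A). \tag{2}$$
The first follows by induction on $|G|$, since for $C\notin G$ we have $\mu_G(B_C)\le qZ_{G\setminus\Gamma(C)}/Z_G\le q(1-2q)^{-D}\le2q$. The second then follows from $\mu_G(\mathcal A)\le\nu(\mathcal A)Z_{G\setminus\Gamma(S)}/Z_G$. In particular, removing at most $s\Delta$ clauses increases $Z_G$ by a factor of at most $\theta^s$.

Let $P_\beta$ be one step of SA or of the hybrid, including the chance of idling. Its Dirichlet form is
$$\mathcal E_\beta(f)=\tfrac12\sum_{x,y}\pi_\beta(x)P_\beta(x,y)\,(f(x)-f(y))^2 .$$

**Lemma 1.** *Let $\delta=\varepsilon/(4J)$ and $K>0$. Suppose that for all $0<\beta\le J/m$, all clauses $A$ and all $f:\{0,1\}^n\to[0,1]$,*
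$$|\mathrm{Cov}_{\pi_\beta}(V_A,f)|\le\delta+K\sqrt{\mathcal E_\beta(f)}. \tag{3}$$
*Then schedule (1) with $t\ge2K^2/\delta^2$ ends within $\varepsilon$ of the uniform distribution on solutions.*

*Proof.* Let $\beta'=(j-1)/m$ and $\beta''=j/m$. Take $f$ with values in $[0,1]$, and put $f_t=P_{\beta''}^tf$. The chain is reversible and idles half the time, so its eigenvalues lie in $[0,1]$. Since $(1-\lambda)\lambda^{2t}\le1/(2t)$ there, $\mathcal E_{\beta''}(f_t)\le1/(2t)$.

For $\beta\in[\beta',\beta'']$ we have $\pi_\beta\le e\,\pi_{\beta''}$. For $x\ne y$, the quantity $\pi_\beta(x)P_\beta(x,y)$ is $\min\{\pi_\beta(x),\pi_\beta(y)\}$ times a proposal probability that does not depend on $\beta$. Hence $\mathcal E_\beta(f_t)\le e/(2t)\le2/t$.

Now integrate $\frac{d}{d\beta}\pi_\beta(f_t)=-\sum_A\mathrm{Cov}_{\pi_\beta}(V_A,f_t)$ over $[\beta',\beta'']$. By (3),
$$|\pi_{\beta'}(P_{\beta''}^tf)-\pi_{\beta''}(f)|=|\pi_{\beta'}(f_t)-\pi_{\beta''}(f_t)|\le\delta+K\sqrt{2/t}\le2\delta .$$
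Markov kernels do not increase total variation distance, and the run starts at $\pi_0$. The final law is therefore within $2J\delta=\varepsilon/2$ of $\pi_{J/m}$.

Under $\mu_F$, a violated clause has its switch off. So (2) gives $\pi_\beta(V_A)\le\theta qe^{-\beta}\le e^{-\beta}$. Thus $\pi_{J/m}(E>0)\le\varepsilon/2$, and conditioning on $E=0$ costs at most another $\varepsilon/2$. ∎

### Expanding the covariance

To prove (3), we write the covariance as a sum of local contributions whose weights decay exponentially with their size. For $G\subseteq F$ and $A\in F$, a *term for $(G,A)$* consists of a real coefficient $a$, an integer size $s\ge1$, and the following:

- a linked set $T$ of at most $s$ clauses, containing $A$;
- a set $G'\subseteq G$ with $G\setminus G'\subseteq\Gamma^2(T)$;
- a set $U$ of coordinates of clauses in $\Gamma(T)$, none of them used by a clause of $G'$;
- a function $h$ of the coordinates in $U$, with $0\le h\le q^{-s}$ and $\nu(h)\le1$.

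**Lemma 2.** *Let $V$ be the indicator of an event on the coordinates of $A$, with $\nu(V)\le q$. There is a finite family of terms for $(G,A)$ such that $\sum|a|z^s\le1$ and, for every function $f$ on states,*
$$\mathrm{Cov}_G(V,f)=\sum a\,\mathrm{Cov}_{G'}(h,f).$$

*Proof.* We use induction on $|G|$. The first step is a form of the 2-tree expansion of Liu et al.

Write $Vw_G=g\,w_{G'}$, where $g=Vw_{G\cap\Gamma(A)}$ and $G'=G\setminus\Gamma(A)$, and put $T=\{A\}$. As long as $G'$ has a clause in $\Gamma^2(T)$, take the first such clause $C$ and split
$$g\,w_{G'}=g\,w_{G'\setminus\{C\}}-\Big(g\,B_C\,w_{(G'\setminus\{C\})\cap\Gamma(C)}\Big)\,w_{G'\setminus\Gamma(C)} .$$
Continue in both branches with the new $g$ and $G'$, adding $C$ to $T$ in the second branch.

Throughout, $G'$ avoids $\Gamma(T)$, so the clauses of $T$ share no coordinates. The set $T$ is linked, and $G\setminus G'\subseteq\Gamma^2(T)$. The function $g$ is an indicator on the coordinates of $\Gamma(T)$. It is at most $V\prod_{C\in T\setminus\{A\}}B_C$, so $\nu(g)\le q^{|T|}$. At a leaf, $G'=G\setminus\Gamma^2(T)$ uses no coordinate of $\Gamma(T)$, and hence $\mu_{G'}(g)=\nu(g)$.

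A leaf with $|T|=s$ is reached after at most $s\Delta$ splits, because each split removes a different clause of $\Gamma^2(T)$. Exactly $s-1$ of these splits take the second branch, and their positions determine the leaf. There are thus at most $\binom{s\Delta}{s-1}\le(e\Delta)^{s-1}$ such leaves.

Multiply the resulting identity for $Vw_G$ by $(f-\mu_G(f))/Z_G$ and take the mean under $\nu$. This gives
$$\mathrm{Cov}_G(V,f)=\sum_{\text{leaves}}\pm\frac{Z_{G'}}{Z_G}\Big[\mathrm{Cov}_{G'}(g,f)+\nu(g)\big(\mu_{G'}(f)-\mu_G(f)\big)\Big].$$
Consider a leaf with $|T|=s$. By (2), $Z_{G'}/Z_G\le\theta^s$. The first summand is therefore a term of size $s$, with $h=g/q^s$ and $|a|\le(q\theta)^s$.

For the second summand, restore the at most $s\Delta$ clauses of $G\setminus G'$ one at a time. When $C$ is added to an intermediate set $G_1\subsetneq G$,
$$\mu_{G_1}(f)-\mu_{G_1\cup\{C\}}(f)=\frac{Z_{G_1}}{Z_{G_1\cup\{C\}}}\,\mathrm{Cov}_{G_1}(B_C,f),$$
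and the ratio is at most $1.1$. Expand this covariance by the induction hypothesis. (If $G$ is empty, nothing needs restoring.) Both $C$ and $G\setminus G_1$ lie in $\Gamma^2(T)$. So a term for $(G_1,C)$ with set $T_1$ and size $s_1$ is also a term for $(G,A)$ with set $T\cup T_1$ and size $s+s_1$.

Adding all contributions,
$$\sum|a|z^{\text{size}}\le\sum_{s\ge1}(e\Delta)^{s-1}(q\theta z)^s(1+1.1\,s\Delta)\le\frac1e\sum_{s\ge1}2^{-s}\Big(\frac14+1.1\,s\Big)=\frac{2.45}{e}<1. \qquad∎$$

Given a term, draw $\xi$ from $\mu_{G'}$, and obtain $\xi'$ by redrawing the coordinates in $U$ from $\nu$. No clause of $G'$ uses these coordinates. Thus $\xi'$ also has law $\mu_{G'}$ and is independent of $h(\xi)$, which gives
$$\mathrm{Cov}_{G'}(h,f)=\mathbb E\big[h(\xi)\,(f(\xi)-f(\xi'))\big].$$
If $f$ takes values in $[0,1]$, the absolute value of this is at most 1, and also at most $q^{-s}\,\mathbb E|f(\xi)-f(\xi')|$.

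Put $L=\lfloor\log_z(2/\delta)\rfloor$. The terms of size above $L$ have $\sum|a|\le z^{-(L+1)}\le\delta/2$. Lemma 2 with $G=F$ and $V=V_A$ therefore yields
$$|\mathrm{Cov}_F(V_A,f)|\le\frac\delta2+q^{-L}\max_{\text{terms with }s\le L}\mathbb E|f(\xi)-f(\xi')| \tag{4}$$
for every $f$ from states to $[0,1]$. An empty maximum is zero.

### Sampling with single flips

**Theorem 2.** *There is an absolute constant $c$ such that, for every sparse $k$-CNF formula and every $0<\varepsilon\le1/2$, SA with schedule (1) and $t=\lceil\exp(cD^2\ln^2(N/\varepsilon))\rceil$ ends within $\varepsilon$ of the uniform distribution on all solutions. For fixed $D$, the total number of steps is $(n/\varepsilon)^{O(\log(n/\varepsilon))}$.*

*Proof.* Let $f$ depend only on the assignment, and fix a term with $s\le L$. Write $x^v$ for $x$ with variable $v$ flipped.

Pass from $\xi$ to $\xi'$ by redrawing one coordinate at a time. Every intermediate state has law $\mu_{G'}$. Since $|F\setminus G'|\le\Delta L$ and $Z_{G'}\ge Z_F$, the law of its assignment is at most $e^{\beta\Delta L}\pi_\beta$ pointwise. Hence
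$$\mathbb E|f(\xi)-f(\xi')|\le e^{\beta\Delta L}\sum_{x,v}\pi_\beta(x)\,|f(x)-f(x^v)| .$$

A variable occurs in at most $D+1\le\Delta$ clauses, so $P_\beta(x,x^v)\ge e^{-\beta\Delta}/(2n)$. By Cauchy–Schwarz, the last sum is at most $2ne^{\beta\Delta}\sqrt{2\mathcal E_\beta(f)}$. Thus (4) implies (3) with
$$K=3n\,q^{-L}e^{(J/m)\Delta(L+1)} .$$
Each of $L$, $J/m$ and $\ln(1/\delta)$ is $O(\ln(N/\varepsilon))$. Also $q^{-1}\le8\Delta z$, so $q^{-L}\le(8\Delta)^L\cdot2/\delta$. It follows that $\ln K=O(D^2\ln^2(N/\varepsilon))$, and Lemma 1 applies. ∎

### Sampling with the hybrid

The factor $e^{\beta\Delta L}$ above is the price of the clauses outside $G'$, which may fail in $\xi$. We remove it by repairing these clauses before evaluating $f$. Extending a test function through random repairs follows Wang et al. (2026), who credit Smith (2015). Our count of repair sequences is in the style of Moser (2009). The repairs occur only in the proof.

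Let
$$\tau=\frac{k}{k-2\log_2(D+1)}.$$
For sparse formulas $1\le\tau\le k/3$. If also $D+1\le2^{(1/2-\gamma)k}$ with $\gamma>0$, then $\tau\le1/(2\gamma)$, and the exponent below depends on $\gamma$ alone.

**Theorem 3.** *There is an absolute constant $c$ such that, for every sparse $k$-CNF formula and every $0<\varepsilon\le1/2$, the hybrid strategy with $t=\lceil(N/\varepsilon)^{c\tau^2}\rceil$ ends within $\varepsilon$ of the uniform distribution on all solutions. The total number of steps is $(N/\varepsilon)^{O(\tau^2)}$.*

*Proof.* We verify (3). If $L=0$, it follows from (4) with $K=1$, so assume $L\ge1$.

*The repair.* Let $\xi$ be any state, and let $\eta$ be a state in which no clause fails. For a clause set $S$, let $\xi_S$ agree with $\eta$ on the coordinates of $\Gamma(S)$ and with $\xi$ elsewhere. Start with $S=\emptyset$. While some clause fails in $\xi_S$, add the first such clause to $S$.

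No clause of $\Gamma(S)$ fails in $\xi_S$. The added clauses therefore share no coordinates, and the process ends in a state $R(\xi,\eta)$ with no failing clause.

Given $f:\{0,1\}^n\to[0,1]$, define $\tilde f(\xi)=\mathbb E f(R(\xi,\eta))$ with $\eta\sim\mu_F$. Then $\tilde f=f$ on the support of $\mu_F$, so we may bound $\mathrm{Cov}_F(V_A,f)$ by applying (4) to $\tilde f$.

Fix a term with $s\le L$ and its pair $\xi,\xi'$, and draw $\eta$ independently. Put $\zeta=R(\xi,\eta)$ and $\zeta'=R(\xi',\eta)$, with final clause sets $S$ and $S'$. Then
$$\mathbb E|\tilde f(\xi)-\tilde f(\xi')|\le\mathbb E|f(\zeta)-f(\zeta')| .$$
The pairs $(\zeta,S)$ and $(\zeta',S')$ have the same law.

*Repairs are short.* The repair can be run with a list of suspects, initially $\Gamma^2(T)$. Repeatedly remove the first suspect $C$ and test it. If it fails, add it to $S$ and add $\Gamma^2(C)$ to the list. This addition can change the status only of clauses in $\Gamma^2(C)$, so the list always contains every failing clause. In particular, $T\cup S$ is linked.

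At most $\Delta(L+r)$ tests are made up to the $r$th addition. The positions of the tests that find a failure determine the added clauses. The number of possible sequences $C_1,\dots,C_r$ of first additions is therefore at most
$$\binom{\Delta(L+r)}{r}\le e^L(e\Delta)^r. \tag{5}$$

A fixed sequence prescribes which coordinates of $C_i$ are read from $\xi$, and which from $\eta$, when $C_i$ is added. If $\xi$ and $\eta$ were independent with law $\nu$, all $r$ clauses would fail under these readings with probability at most $q^r$. By (2), their actual joint law on these coordinates has density at most $(1-2q)^{-2(D+1)r}\le\theta^r$. Hence
$$\Pr(|S|\ge r)\le e^L(e\Delta q\theta)^r\le e^Lz^{-r}.$$
From now on, $r$ is the least positive integer with $2q^{-L}e^Lz^{-r}\le\delta/2$.

*Repaired states have bounded density.* Fix a set $S_0$ with $|S_0|<r$ and a state $\sigma$ with no failing clause. Split $\sigma$ into $\sigma_{\rm in}$, on the coordinates of $\Gamma(S_0)$, and $\sigma_{\rm out}$. The event $\{S=S_0,\ \zeta=\sigma\}$ requires $\xi$ to match $\sigma_{\rm out}$ and $\eta$ to match $\sigma_{\rm in}$. By (2) and $Z_{G'}\ge Z_F$, its probability is at most
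$$\frac{\nu(\sigma_{\rm out})}{Z_{G'}}\cdot\theta^r\nu(\sigma_{\rm in})\le\theta^r\mu_F(\sigma).$$
Summing (5) over lengths below $r$ bounds the number of possible sets $S_0$ by $e^L(e\Delta)^r$. Thus
$$\Pr(\zeta=\sigma,\ |S|<r)\le\Lambda\,\mu_F(\sigma),\qquad\Lambda=e^L(e\Delta\theta)^r .$$

For a linked set $W$, let $X_W$ be the set of variables of the clauses in $\Gamma(W)$. Let $f_W$ be the conditional mean of $f$ under $\pi_\beta$, given the variables outside $X_W$.

If $|S|,|S'|<r$, then $W=T\cup S\cup S'$ is linked and has at most $\ell=L+2r$ clauses. The assignments of $\zeta$ and $\zeta'$ agree outside $X_W$, so $f_W(\zeta)=f_W(\zeta')$. The triangle inequality and the two bounds above give
$$\mathbb E|f(\zeta)-f(\zeta')|\le2e^Lz^{-r}+2\Lambda\sum_W\pi_\beta(|f-f_W|). \tag{6}$$
Here and below, the sum runs over all linked sets of at most $\ell$ clauses.

*Comparison with walk moves.* Let $\mathcal E_W$ be the Dirichlet form of a walk move whose visited set is $W$. Let $u(x)\le1$ be the factor of $e^{-\beta E(x)}$ contributed by the clauses in $\Gamma^2(W)$. The remaining factor does not depend on $X_W$. Let $\bar u$ be the average of $u$ over uniform values on $X_W$.

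Suppose $x$ and $y$ agree outside $X_W$. Then $\min\{\pi_\beta(x),\pi_\beta(y)\}\ge\pi_\beta(x)u(y)$. Moreover, $2^{-|X_W|}u(y)/\bar u(x)$ is the conditional probability of $y$ given the outside values. It follows that
$$\mathcal E_W(f)\ge\pi_\beta\big(\bar u\,(f-f_W)^2\big).$$
We also have $\pi_\beta(1/\bar u)=Z_{F\setminus\Gamma^2(W)}/Z_F\le\theta^\ell$. By Cauchy–Schwarz,
$$\pi_\beta(|f-f_W|)\le\theta^{\ell/2}\sqrt{\mathcal E_W(f)} .$$

Let $\omega(W)$ be the probability that the walk visits exactly $W$. A tour of a spanning tree of $W$ has at most $2\ell-2$ steps, so $\omega(W)\ge m^{-1}(2\Delta)^{-2\ell}$. A step is a walk move with probability $1/4$, so $\sum_W\omega(W)\mathcal E_W(f)\le4\mathcal E_\beta(f)$. Using Cauchy–Schwarz once more,
$$\sum_W\sqrt{\mathcal E_W(f)}\le m(2\Delta)^{2\ell}\sum_W\omega(W)\sqrt{\mathcal E_W(f)}\le2m(2\Delta)^{2\ell}\sqrt{\mathcal E_\beta(f)} .$$
Together with (4), (6) and the choice of $r$, this proves (3) with
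$$K=4m\,q^{-L}\Lambda\,\theta^{\ell/2}(2\Delta)^{2\ell}=m\,2^{O(k(L+r))},$$
where we used $\Delta\le2^k$.

*The exponent.* Sparsity says that $k/\tau\ge\log_2(4e)$. Therefore
$$\log_2z=\frac k\tau-\log_2\frac{8e}3\ge\frac k{6\tau},$$
and so $k\le kL\le6\tau\log_2(2/\delta)$. By the minimality of $r$,
$$kr\le k+6\tau\big((k+2)L+\log_2(4/\delta)\big)=O\big(\tau^2\log(1/\delta)\big).$$
Since $1/\delta=(N/\varepsilon)^{O(1)}$, we obtain $K=(N/\varepsilon)^{O(\tau^2)}$. Lemma 1 completes the proof. ∎

## Conclusions

On sparse formulas, slow cooling spreads probability correctly across clusters, up to a small total error. For fixed $k\ge19$ and fixed error, the worst-case cost of doing so with single flips and a preset cooling schedule is $n^{\Theta(\log n)}$. One additional reversible move makes the cost polynomial for each fixed $k$.

Two questions remain open. Our lower bound does not cover schedules that reheat or that adapt to the run. It would also be useful to know whether a reversible walk that focuses on violated clauses can sample in near-linear time.
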